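# Sharp Thresholds For The Time To Generate A Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Cittern and Edalat showed that reinforcing the payoffs of softmax Q-learners almost surely turns a chosen outcome of a two-agent, two-action game into a strict Nash equilibrium. We ask whether this guarantee survives as the discount factor $\delta$ tends to 1, and whether the answer depends on which outcomes are reinforced. For a single reinforced agent, let $P$ be its payoff at the initial equilibrium divided by its softmax temperature. The generation time stays bounded in probability if and only if $P\le1$. When only the target is reinforced, its mean is $\exp((x+o(1))/(1-\delta))$, where $x$ is the largest root of $x=P(1-e^{-x})$. For two reinforced agents, extra encouragement can backfire. In every prisoner's dilemma there is an interval of temperatures at which reinforcing only mutual cooperation keeps the generation time bounded in probability, whereas also reinforcing unilateral cooperation makes it exponential in $1/(1-\delta)$ with non-vanishing probability. The reverse never happens.

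## 1 Introduction

An external agent who wants independent learners to leave an undesirable equilibrium must decide what to reward. Cittern and Edalat [3] consider two options. The external agent can increase the payoff of the target outcome whenever it occurs, which we call *narrow* reinforcement. It can also reward an agent who tries the target action alone, which we call *wide* reinforcement. Both almost surely generate a new Nash Equilibrium (NE), for every discount factor $\delta<1$.

That result does not bound the waiting time, and the simulations in [3] show that it can be long. In one setting all runs converged within 10,000 rounds for exploration parameter $k=1.5$, but only 1.5% did for $k=2$. The authors suggest a threshold in $\delta$, caused by early growth of the Q values. They also find that wide reinforcement of a single agent is faster than narrow reinforcement.

We ask when the guarantee is uniform as $\delta\to1$. Measure payoffs in units of the temperature $1/\ln k$. An agent who collects $P$ for $t$ rounds values its habitual action at about
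$$P\,\frac{1-t^{-(1-\delta)}}{1-\delta},$$
and it is unlikely to explore while this is well above $\ln t$. Comparing the two curves suggests a threshold at $P=1$, and an escape time $e^{x/(1-\delta)}$ with $x=P(1-e^{-x})$. We prove both. The main work is in the upper bounds, since isolated explorations do not produce the target outcome and can raise the value of the habitual action further.

With two learners, the relevant payoff is the one that a persistent defector earns after its partner has adapted. Wide reinforcement can turn the partner into an unconditional cooperator, which maximises this payoff. We show that it therefore has a strictly smaller range of uniformity than narrow reinforcement in every prisoner's dilemma.

Section 2 discusses related work and Section 3 sets out the model. Section 4 contains the results, and Section 5 compares them with the simulations in [3]. Section 6 lists what remains open. Two lemmas are proved in the appendices.

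## 2 Related Work

The model is that of [3], whose proofs bound the probability of exploration using the limiting Q values, which have order $1/(1-\delta)$. Such bounds degenerate exponentially for every $k$, so they do not detect the thresholds found here. Moriyama et al. [10] study how much additional reward elicits cooperation between Q-learners. Our thresholds do not depend on the size of the reinforcement.

Szepesvári [14] and Even-Dar and Mansour [4] showed that, with learning rate $1/n$, Q values converge very slowly when $\delta$ is near 1. Lemma 4.1 below is the standard calculation behind this. In our setting the slowness helps, because it keeps exploration alive. Recent finite-time analyses of on-policy Q-learning either mix the policy with uniform exploration [11, 12], or require an inverse temperature at most of order $(1-\delta)\ln t$ [12]. They concern a single learner in a fixed environment. Goll, Heitzig and Barfuss [6] find long metastable phases for softmax Q-learners in the prisoner's dilemma, using simulations and a deterministic model with a constant learning rate. Leslie and Collins [8] relate a normalised form of Q-learning to smoothed best responses.

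The idea that an action can be abandoned when its probabilities are summable is well established. It explains monopoly in urns with superlinear feedback [9] and failure of the two-armed bandit algorithm [7], and it governs the choice of temperature schedules [2, 13]. Our lower bounds use the same idea. Here the temperature is fixed, and the feedback comes from bootstrapping, which couples the values of the two actions. We know of no earlier determination of the thresholds or the exponent below, or of the separation between the two reinforcement sets.

## 3 Framework

There are two agents, $\alpha_1$ and $\alpha_2$. Each can *cooperate* ($C$) or *defect* ($D$). The initial NE is $(D,D)$ and the target is $(C,C)$. The initial payoffs of $\alpha_i$ are positive and are named as follows.

| | other agent plays $C$ | other agent plays $D$ |
|---|---|---|
| $\alpha_i$ plays $C$ | $R_i$ | $S_i$ |
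| $\alpha_i$ plays $D$ | $T_i$ | $P_i$ |

In [3], a reinforced agent weights an action of value $q$ by $k_i^{\,q}$, where $k_i>1$. **We multiply its payoffs and Q values by $\ln k_i$**, so that the weight becomes $e^q$. The symbols $R_i,S_i,T_i,P_i$ always denote these scaled initial payoffs. We omit $i$ when discussing one agent.

### 3.1 Reinforced And Reactive Agents

Whenever an outcome in its reinforcement set occurs, a reinforced agent's payoff for that outcome is multiplied by $r_i>1$, and it receives the new payoff. Otherwise it receives its current payoff. The narrow set contains only the target. The wide set contains both outcomes in which the agent cooperates.

The agent's *Q-state* is the ordinal ranking of its four current payoffs. For each Q-state it stores values $q_C,q_D$ and counts $n_C,n_D$. The counts start at zero. The initial values are arbitrary non-negative numbers that do not depend on $\delta$. The agent cooperates with probability
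$$p=\frac1{1+e^g},\qquad\text{where } g=q_D-q_C$$
is the *gap* in its current Q-state. After choosing $a$ and receiving $\rho$, it increments $n_a$ and sets
$$q_a\leftarrow q_a+\frac{\rho+\delta M-q_a}{n_a}, \tag{1}$$
where $M$ is the larger Q value in the Q-state just reached. Reinforced agents share the discount factor $\delta$ and randomise independently.

A reactive agent best responds to the other agent's last move. We assume that it has $R>T$ and $P>S$ and starts with $D$. It then copies the other agent's last move.

### 3.2 Generation Time

Suppose that the target is not initially a strict NE. It becomes one after a fixed number $N\ge1$ of occurrences. Let $\tau$ be the round of the $N$th occurrence, and write $\varepsilon=1-\delta$.

**Definition 3.1.** *Generation is* uniform *if*
$$\lim_{t\to\infty}\ \limsup_{\delta\uparrow1}\ \Pr\nolimits_\delta(\tau>t)=0.$$
*It is* exponentially slow, *with exponent $y>0$, if $\liminf_{\delta\uparrow1}\Pr_\delta(\tau>e^{y/\varepsilon})>0$.*

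The process is also defined at $\delta=1$.

**Lemma 3.1.** *Generation is uniform if and only if $\Pr_1(\tau=\infty)=0$. If $\tau=\infty$, each reinforced agent's Q-state is eventually constant.*

*Proof.* The probability $\Pr_\delta(\tau>t)$ is a finite sum of continuous functions of $\delta\in[0,1]$, which gives the first claim. After the last occurrence of the target, at most one payoff of each agent changes, and it only increases. $\square$

### 3.3 Gap Dynamics

Write $g^\pm=\max(\pm g,0)$ and $H(n)=\sum_{j\le n}1/j$. Note that $p\ge e^{-g^+}/2$. In update formulae and sums over rounds, $g$ and $p$ are taken before the round, whereas the count of the chosen action includes it. In a round that leaves the Q-state unchanged, (1) gives
$$D:\ g\leftarrow g+\frac{\rho+g^--\varepsilon M}{n_D},\qquad C:\ g\leftarrow g-\frac{\rho+g^+-\varepsilon M}{n_C}. \tag{2}$$
For $\delta=1$ it follows that, over any stretch of such rounds,
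$$\text{increase in } g^+\ \le\ \sum_{\text{defections}}\frac{\rho}{n_D}-\sum_{\text{cooperations}}\frac{g^+}{n_C}. \tag{3}$$

We use the following conditional Borel–Cantelli lemma [5].

**(BC)** If $X_t\in[0,1]$ is adapted, then almost surely $\sum X_t$ and $\sum\mathbb E[X_t\mid\mathcal F_{t-1}]$ either both converge, or both diverge with the ratio of their partial sums tending to 1.

The letters $c,c'$ denote positive constants that may change from line to line and do not depend on $t$ or $\delta$. In arguments on the event $\tau=\infty$, statements hold almost surely, refer to the final Q-state, and may involve random constants.

## 4 Time To Convergence

Section 4.1 treats one reinforced agent and one reactive agent. Section 4.2 treats two reinforced agents. For $\theta>0$, let $x(\theta)$ be the largest root of
$$x=\theta(1-e^{-x}).$$
It is zero for $\theta\le1$ and lies in $(0,\theta)$ for $\theta>1$.

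### 4.1 Reinforcing A Single Agent

For either reinforcement set, the criterion for uniformity will be $P\le1$, where $P$ belongs to the reinforced agent. The first three lemmas also apply when both agents are reinforced.

**Lemma 4.1.** *Let $0<\varepsilon\le1$, $h(0)=0$ and $h(n)=(1-\varepsilon/n)h(n-1)+1/n$. Put $\varphi(t)=(1-t^{-\varepsilon})/\varepsilon$. Then $h$ is non-decreasing and $\varphi(n)\le h(n)\le\varphi(n)+1$ for $n\ge1$.*

*Proof.* We have $1-\varepsilon h(n)=\prod_{j\le n}(1-\varepsilon/j)$. The product is at most $e^{-\varepsilon H(n)}\le n^{-\varepsilon}$. Since $1-\varepsilon/j\ge(1-1/j)^\varepsilon$ for $j\ge2$, it is at least $(1-\varepsilon)n^{-\varepsilon}$. $\square$

**Lemma 4.2.** *Fix $\theta>1$ and $A\ge0$, and let $L=\lfloor e^{x(\theta)/\varepsilon}\rfloor$. Consider a history in which a reinforced agent defects in the first $L$ rounds, and its first $n$ rewards total at least $\theta n-A$ for each $n\le L$. The product of the probabilities of its $L$ choices is at least some $c>0$, independent of the history and of $\delta<1$.*

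*Proof.* The Q-state and $q_C$ do not change. After $n$ rounds, (1) gives
$$q_D\ge\sum_{j\le n}w_j\rho_j,\qquad w_j=\frac1j\prod_{l=j+1}^n\Big(1-\frac\varepsilon l\Big).$$
The weights sum to $h(n)$ and are at most 1. They are non-increasing, because $w_j/w_{j+1}=(j+1-\varepsilon)/j$. Summation by parts therefore gives $q_D\ge\theta h(n)-A$.

As $1-p\ge\exp(-e^{-g})$, it suffices to bound $\sum_{n<L}e^{-\theta h(n)}$. Put $x=x(\theta)$ and $f(y)=\theta(1-e^{-y})-y$. By Lemma 4.1 and the substitution $t=e^{y/\varepsilon}$, the sum is at most
$$2+\int_1^{e^{x/\varepsilon}}e^{-\theta\varphi(t)}\,dt=2+\frac1\varepsilon\int_0^xe^{-f(y)/\varepsilon}\,dy.$$
The function $f$ is strictly concave and vanishes at $0$ and $x$. Hence $f(y)\ge c\min(y,x-y)$, and the last expression is at most $2+2/c$. $\square$

**Lemma 4.3.** *Let $\delta=1$, and suppose that every reinforced agent has $P_i\le1$. Almost surely on $\tau=\infty$, there is a finite $A$ such that some reinforced agent cooperates infinitely often with $g\le A$.*

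*Proof.* Suppose not, and take $A=2+\max_iT_i$. Let $m_i$ count the cooperations of $\alpha_i$ in the first $t$ rounds, and let $m=m_1+m_2$. All but finitely many cooperations of a reinforced agent have $g>A$. Its defections earn $P_i$, except for at most $m$ that earn $T_i$. Thus (3) gives
$$g_i^+\le\ln t+T_i\ln(1+m)-A\ln(1+m_i)+O(1).$$
At each time some reinforced agent has $m_i\ge m/2$, since a reactive agent only copies. That agent cooperates in round $t+1$ with probability at least $c(1+m)^2/t$.

Let $X_{t+1}=(1+m)^{-2}$ if somebody cooperates in round $t+1$, and $X_{t+1}=0$ otherwise. Then $\sum X_t\le\pi^2/6$, whereas the conditional expectations are at least $c/t$. This contradicts (BC). $\square$

**Theorem 4.1.** *Let one agent be reactive and the other be reinforced, narrowly or widely. If $P\le1$, generation is uniform. If $P>1$, it is exponentially slow with exponent $x(P)$.*

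*Proof.* If $P>1$, apply Lemma 4.2 with $\theta=P$ to the history in which both agents always defect.

Let $P\le1$, $\delta=1$ and $\tau=\infty$. Each sufficiently late cooperation supplied by Lemma 4.3 leaves $g\le A$, by (2). The reactive agent cooperates in the next round, so the target then has conditional probability at least $1/(1+e^A)$. By (BC) it occurs infinitely often, a contradiction. Lemma 3.1 completes the proof. $\square$

For narrow reinforcement the exponent is exact, even in expectation.

**Theorem 4.2.** *Let one agent be reactive and the other be narrowly reinforced. Then*
$$\lim_{\delta\uparrow1}\,(1-\delta)\ln\mathbb E_\delta\tau=x(P).$$
*If $P<1$, then $\sup_{\delta<1}\mathbb E_\delta\tau<\infty$.*

*Proof.* The lower bound follows from Theorem 4.1 and $\tau\ge1$.

Let $K$ bound the initial Q values and all rewards up to round $\tau$. By induction, $0\le\varepsilon M\le K$ up to that round. Only the target payoff changes, so these rounds split into at most $N$ *visits*, each to a previously unused Q-state. Within a visit, (2) and $M\ge g^+$ give
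$$D:\ g^+_{\rm new}\le\Big(1-\frac{\varepsilon}{n_D}\Big)g^++\frac{\rho}{n_D},\qquad C:\ g^+_{\rm new}\le\Big(1-\frac1{n_C}\Big)g^++\frac K{n_C}. \tag{4}$$

We draw two consequences for the first $\min(t,\tau)$ rounds. First, $(g-K)^+$ starts each visit at zero, is not increased by cooperation, and obeys the first recursion in (4). After at most $m$ cooperations, at most $m$ defections have earned a reward other than $P$. Hence
$$g^+\le K+Ph(t)+KH(m). \tag{5}$$
Second, summing (4) shows that in each visit
$$\sum_{\text{cooperations}}\frac{g^+}{n_C}\le K+2KH(t)\le3KH(t). \tag{6}$$
This includes the last round of the visit, whose term is at most the remaining value of $g^+$.

Fix $\xi\in(0,1)$, put $\gamma=\xi/(K+2)$, and consider any $t$ with
$$P\varphi(t)\le(1-\xi)\ln t. \tag{7}$$
We split the event $\tau>t$ according to the number of cooperations by the reinforced agent in the first $t$ rounds.

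*Fewer than $Nt^\gamma$ cooperations.* By (5), (7) and Lemma 4.1, $p\ge ct^{2\gamma-1}$ as long as the count stays below $Nt^\gamma$. Comparison with a binomial variable of mean $ct^{2\gamma}$ bounds the probability of this case by $c'\exp(-ct^{2\gamma})$.

*At least $Nt^\gamma$ cooperations.* Some visit contains at least $t^\gamma$ of them. Give each the weight $1/n_C$. Those with $t^{\gamma/2}<n_C\le t^\gamma$ have total weight at least $(\gamma/2)\ln t-1$. Put $A=12K/\gamma$. By (6), those with $g>A$ have total weight at most $\gamma H(t)/4$. For large $t$, there are therefore at least $t^{\gamma/2}$ cooperations before round $t$ with $g\le A$.

After any such cooperation the gap is still at most $A$, either by (4) or because a new visit starts. The next round is thus the target with conditional probability at least $1/(1+e^A)$. The probability that the first $\lceil t^{\gamma/2}\rceil$ of these trials take place and give fewer than $N$ successes is at most $c'\exp(-ct^{\gamma/2})$.

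Consequently (7) implies $\Pr_\delta(\tau>t)\le c'\exp(-ct^{\gamma/2})$, with constants that depend on $\xi$ but not on $\delta$. If $P<1$, then (7) holds for all $t\ge1$ with $\xi=1-P$, and the mean is bounded. In general, let $y>x(P)$. For $t\ge e^{y/\varepsilon}$,
$$\frac{P\varphi(t)}{\ln t}\le\frac{P(1-e^{-y})}{y}<1.$$
Hence $\mathbb E_\delta\tau\le e^{y/\varepsilon}+c'$, with $c'$ depending on $y$. Let $\delta\uparrow1$ and then $y\downarrow x(P)$. $\square$

### 4.2 Reinforcing Both Agents

We now take a prisoner's dilemma, not necessarily symmetric, so that $T_i>R_i>P_i>S_i>0$. Each agent may be reinforced narrowly or widely. For $\{i,j\}=\{1,2\}$, define
$$\sigma_j=\begin{cases}1&\text{if }\alpha_j\text{ is widely reinforced},\\ \dfrac1{1+e^{P_j-S_j}}&\text{if }\alpha_j\text{ is narrowly reinforced},\end{cases}\qquad \theta_i=P_i+\sigma_j(T_i-P_i).$$
Thus $\theta_i$ is the average payoff of a defector whose partner cooperates with frequency $\sigma_j$. We will show that the threshold is $\max(\theta_1,\theta_2)=1$ whenever every narrowly reinforced agent has $P_j+S_j<1$.

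To cover the other games as well, define for $P_j<1$
$$\bar\sigma_j=\begin{cases}1-P_j(P_j-S_j)/130&\text{if }\alpha_j\text{ is narrowly reinforced and }P_j+S_j\ge1,\\ \sigma_j&\text{otherwise},\end{cases}$$
and put $\bar\theta_i=P_i+\bar\sigma_j(T_i-P_i)$.

For $\delta=1$ and $\tau=\infty$, call an agent *undisturbed* if $\liminf g<\infty$ and the sum of $1/n_D$ over the rounds in which it receives $T$ is finite.

**Lemma 4.4.** *Let $\delta=1$ and $P_1,P_2<1$. Almost surely on $\tau=\infty$, some agent is undisturbed and the other has $n_D/t\to1$.*

*Proof.* By Lemma 4.3 some agent, say $\alpha_2$, has $g_2^+\le A$ infinitely often. Apply (BC) to the target, revealing the action of $\alpha_1$ first in each round. This gives
$$\sum_{\text{rounds in which }\alpha_1\text{ cooperates}}p_2<\infty. \tag{8}$$
Put $\Lambda=2e^{A+1+T_2}$. Start from a round at which the Q-states have settled, $g_2^+\le A$, and the tail of (8) is at most $1/\Lambda$. From that round on, let $E$ be the running sum of $1/n_D$ over the rounds in which $\alpha_2$ receives $T_2$.

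If $E\le1$ before such a round, then (3) gives $g_2^+\le A+1+\ln n_D+T_2$, so that $1/n_D\le\Lambda p_2$. By induction and the bound on the tail of (8), $E\le1$ for ever. Thus $\alpha_2$ is undisturbed.

The same estimate gives $p_2\ge c/t$. By (8), the sum of $1/t$ over the cooperations of $\alpha_1$ is finite. By Kronecker's lemma they have frequency zero. $\square$

Let $F_j(t)$ be the sum of $1/s$ over the rounds $s\le t$ in which $\alpha_j$ cooperates. The next two lemmas bound from above and from below how often an agent cooperates with a defector. They are proved in Appendices A and B.

**Lemma 4.5.** *Let $\delta=1$ and $P_j<1$. Almost surely, if $\tau=\infty$ and $\alpha_j$ is undisturbed, there are $c>0$ and an unbounded sequence of times $t$ along which*
$$F_j(t)\le(\bar\sigma_j+o(1))\ln t\qquad\text{and}\qquad p_j\ge c\ \text{ in rounds }t+1,\dots,2t.$$

**Lemma 4.6.** *Let a narrowly reinforced agent with $S<P\le1$ face a partner who always defects, and fix $\sigma'<\sigma$. There are $A,c>0$ such that, for all $\delta$ sufficiently close to 1, with probability at least $c$ it has $n_C\ge\sigma't-A$ at every time $t$.*

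**Theorem 4.3.** *Let both agents in a prisoner's dilemma be reinforced.*

1. *If $\max(\theta_1,\theta_2)>1$, generation is exponentially slow.*
2. *If each agent has $P_i<1$, and each has $\bar\theta_i<1$ or $T_i\le1$, generation is uniform.*

*In particular, if every narrowly reinforced agent has $P_j+S_j<1$, generation is uniform whenever $\max(\theta_1,\theta_2)<1$.*

*Proof.* (1) Suppose that $\theta_1>1$. Consider the auxiliary game in which one agent is forced to defect. The true probability of a history of this game is its auxiliary probability multiplied by the probabilities of the forced choices. By Lemma 4.2, it suffices to find $\theta>1$ and $A$ such that, with auxiliary probability bounded below, the forced agent's first $n$ rewards total at least $\theta n-A$ for all $n$.

Suppose first that $\alpha_2$ is widely reinforced, and force $\alpha_1$. Along the history in which $\alpha_2$ always cooperates, its values $q_D$ are never updated. Its Q-state is constant after a number of rounds independent of $\delta$, and from then on $q_C\ge S_2r_2^{\,t}/t$ after round $t$. This history therefore has probability bounded below, and we can take $\theta=T_1$.

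If $\alpha_2$ is narrowly reinforced and $P_2\le1$, force $\alpha_1$ again. By Lemma 4.6, any $\theta\in(1,\theta_1)$ will do. If instead $P_2>1$, force $\alpha_2$. All its rewards are at least $P_2$, so we can take $\theta=P_2$.

(2) Let $\delta=1$ and $\tau=\infty$. By Lemma 4.4 we may suppose that $\alpha_2$ is undisturbed and that $\alpha_1$ has $n_D\sim t$. From (3),
$$g_1^+\le P_1\ln t+(T_1-P_1)F_2(t)+o(\ln t)\qquad\text{and}\qquad g_1^+\le T_1\ln t+O(1).$$
Under either hypothesis, $g_1^+\le\ln t+O(1)$ at the times supplied by Lemma 4.5. In the next $t$ rounds $g_1^+$ rises by at most $T_1t/n_D=O(1)$. Thus $p_1p_2\ge c/t$ in each of those $t$ rounds.

It follows that $\sum p_1p_2=\infty$. By (BC) the target occurs infinitely often, a contradiction. Lemma 3.1 gives uniformity. The final assertion follows because in that case $\bar\theta_i=\theta_i\ge P_i$. $\square$

**Corollary 4.1.** *Take any prisoner's dilemma with positive payoffs, any reinforcement factors, and a common exploration parameter $k$. Let $T^*$ be the larger of the two unscaled temptation payoffs, and put $k_0=e^{1/T^*}$. There is $k_1>k_0$ such that:*

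- *wide reinforcement of both agents is uniform for $k\le k_0$ and exponentially slow for $k>k_0$;*
- *narrow reinforcement of both agents is uniform for all $k<k_1$.*

*Proof.* Under wide reinforcement $\theta_i=T_i$, and $\max_iT_i=T^*\ln k$. This gives the first claim. Under narrow reinforcement $\sigma_j<1/2$, so whenever $P_1,P_2<1$ we have
$$\bar\theta_i\le T_i-(T_i-P_i)P_j(P_j-S_j)/130.$$
For $k\le k_0$, both $P_i$ and the right-hand side are strictly less than 1. By continuity this remains true slightly above $k_0$. $\square$

## 5 Comparison With Simulation Results

In the attachment game simulated in [3], the child is reactive and the parent's payoff at the initial NE is 4. Thus $P=4\ln k$, and Theorem 4.1 places the threshold at $k=e^{1/4}\approx1.284$. Both simulated values of $k$ exceed it, but their time scales $e^{x(P)/(1-\delta)}$ are very different.

| $k$ | $x(P)$ | $\delta=0.6$ | $\delta=0.7$ | $\delta=0.8$ | $\delta=0.9$ |
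|---|---|---|---|---|---|
| 1.5 | 1.060 | 14 | 34 | 200 | $4\times10^4$ |
| 2 | 2.558 | 600 | $5\times10^3$ | $4\times10^5$ | $1\times10^{11}$ |

At $\delta=0.8$, the cut-off of 10,000 rounds lies well above the first scale and well below the second. This is consistent with the reported convergence rates of 100% and 1.5%. The comparison is only indicative, since Theorem 4.2 is asymptotic and the simulations use a stricter stopping rule than $\tau$.

For two reinforced agents, consider the symmetric prisoner's dilemma with unscaled payoffs $10,6,2,1$. The threshold for wide reinforcement is $k=e^{1/10}\approx1.105$. The threshold for narrow reinforcement solves $(2+8/(1+k))\ln k=1$, giving $k\approx1.194$. Both are exact, since $P+S=3\ln k<1$ up to these values.

## 6 Conclusion

Almost sure generation of an equilibrium covers two different situations: waiting times that remain bounded in probability as the agents become patient, and waiting times that are exponential in $1/(1-\delta)$ with non-vanishing probability. Our criteria depend on what an agent earns by refusing to move, relative to its temperature. They do not depend on the reinforcement factors. Rewarding unilateral cooperation raises the earnings of a defecting partner, and in every prisoner's dilemma this strictly lowers the threshold.

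Two questions remain open. When a narrowly reinforced agent has $P_j+S_j\ge1$, the two parts of Theorem 4.3 need not meet, and we do not know whether $\bar\theta_i$ can be replaced by $\theta_i$. We have also determined the exact exponent of the mean only for a single, narrowly reinforced agent. In the other cases our upper bounds concern boundedness in probability.

## Appendices

## A Proof Of Lemma 4.5

We work on the event in the lemma and omit the index $j$.

### A.1 Wide reinforcement

Since $\liminf g<\infty$, (BC) shows that the agent cooperates infinitely often with $g\le A$, for some $A$. A late cooperation of this kind with $n_C=l$ earns at least $Sr^{l-N}$, and so leaves $g\le A-Sr^{l-N}/l$. The probabilities of defection in the rounds that follow these cooperations are therefore summable. By (BC), each late cooperation of this kind is followed by another. Hence $g\to-\infty$ and $p\to1$. The bound $F(t)\le H(t)$ is automatic.

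### A.2 Narrow reinforcement: the drift

Eventually every cooperation earns $S$. Every defection earns $P$, apart from a non-negative perturbation whose total contribution to the increments of $g$ is finite.

By (3) and its mirror image, $g^+\le P\ln t+O(1)$ and $g^-\le S\ln t+O(1)$. By (BC), eventually $n_C\ge ct^{1-P}$ and $n_D\ge ct^{1-S}$. In particular, the increments of $g$ tend to zero. Put
$$u=H(n_D)-H(n_C)=\ln(n_D/n_C)+o(1),\qquad w=e^{u-g}.$$
With counts taken before the round, let $\lambda=(1-p)/(n_D+1)$. Then $p/(n_C+1)=\lambda w'$, where $w'=(1+o(1))w$. The unperturbed increment of $(u,g)$ has conditional mean
$$\lambda\,\big(1-w',\ \ P+g^--(S+g^+)w'\big). \tag{9}$$

The squared increments of $u$ have a deterministically bounded sum, even over all Q-states, so its martingale part converges. For each $A$, the same is true of the martingale part of the unperturbed increments of $g$, restricted to rounds with $|g|\le A$. From (9) we obtain the following property.

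**(D)** Over any stretch of late rounds with $u\ge g+1$, $u$ rises by at most $O(1)$. Over any stretch with $u\le g-1$, it falls by at most $O(1)$.

Finally, put $Y=g-Pu$ and $Z=Su-g$. Their unperturbed increments are
$$\begin{array}{c|cc} &Y&Z\\ \hline D& g^-/n_D& -(P-S+g^-)/n_D\\ C&(P-S-g^+)/n_C& g^+/n_C\end{array} \tag{10}$$
Thus $Z$ cannot increase while $g\le0$. Apart from the perturbation, $Y$ cannot increase while $g\ge1$.

### A.3 The case $P+S<1$

We first show that $(u,g)$ is bounded. Let $a$ and $b$ be the maxima of $u^+$ and $u^-$ up to time $t$. Looking back to the last round with $g<1$, and to the last round with $g>0$, shows that at all times up to $t$
$$Y\le Pb+O(1),\qquad Z\le Sa+O(1).$$
Since $u-g=(1-P)u-Y$ and $g-u=-(1-S)u-Z$, property (D) gives
$$a\le\frac{P}{1-P}\,b+O(1),\qquad b\le\frac S{1-S}\,a+O(1).$$
The hypothesis $P+S<1$ is equivalent to $PS<(1-P)(1-S)$. Hence $u$ is bounded, and so is $g=Y+Pu=Su-Z$.

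Now $t\lambda=\mu+o(1)$, where $\mu=(1+e^{-u})/(1+e^{-g})>0$. By (9), $(u,g)$ is a stochastic approximation with steps $1/t$ to the vector field $\mu X$, where
$$X=\big(1-w,\ P+g^--(S+g^+)w\big).$$
This field is locally Lipschitz and piecewise smooth. Its forward orbits are bounded, by the preceding argument without noise. Its only zero is $u=g=P-S$. There the Jacobian of $X$ has trace $P-2$ and determinant 1, so the zero is asymptotically stable.

With $G=e^{g^+-Pu}$, direct differentiation gives
$$\frac{\operatorname{div}(GX)}{G}=\begin{cases}-(2-P)w&\text{if }g>0,\\ -(1+P)-(1-P-S)w&\text{if }g<0.\end{cases}$$
Both expressions are negative, and $GX$ is continuous across $g=0$. Dulac's criterion therefore excludes periodic orbits. By the Poincaré–Bendixson theorem, the zero is globally asymptotically stable.

We apply the following standard result [1]. Suppose that a bounded sequence satisfies $v_{t+1}=v_t+t^{-1}(f(v_t)+o(1))+\zeta_t$ with $\sum\zeta_t$ convergent. If $f$ is locally Lipschitz and has a globally asymptotically stable zero, then $v_t$ converges to it.

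Here $\zeta_t$ consists of the martingale increments and the perturbation. Thus $g\to P-S$ and $p\to\sigma$. By (BC), $F(t)\sim\sigma\ln t$.

### A.4 The case $P+S\ge1$

We first claim that $\liminf\max(g,-u)<\infty$. Suppose not. For each $A$, we then have $w\to0$ along the rounds with $|g|\le A$, so by (9) the drift of $g$ in these rounds is eventually positive. Its martingale part in these rounds converges and its increments tend to zero. Hence $g$ crosses no interval downwards infinitely often.

As $\liminf g<\infty$, it follows that $g$ has a limit in $[-\infty,\infty)$, and so $u\to-\infty$. Then $Z$ is bounded above: this is immediate if the limit is finite, and follows from (10) otherwise. Therefore $g-u=-(1-S)u-Z\to\infty$. By (D), $u$ is bounded below, a contradiction.

There are thus infinitely many *good* times $t$ at which $g\le A$ and $u\ge-A$, for some fixed $A$. At these times $n_D\ge ct$. By (3), $p\ge c$ during the next $t$ rounds. It remains to bound $F(t)$ at good times.

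Let $B[\cdot]$ be the sum of $1/n_D$ over the defections up to time $t$ for which the condition in brackets holds before the round. By (2),
$$0\le g^-\le S\,H(n_C)-P\,B[g\le-1]+O(1).$$
At good times $H(n_D)\ge\ln t-O(1)$, so
$$B[g>-1]\ge(1-S/P)\ln t-O(1). \tag{11}$$

Put $d=\ln(9/P)$ and $\Psi=(g+1-2(u+d)^+)^+$. A defection changes $\Psi$ by at least
$$\big(P\,\mathbf 1\{\Psi>0\}-2\cdot\mathbf 1\{u>-d-1\}\big)/n_D.$$
A cooperation lowers it by at most $\mathbf 1\{\Psi>0\}(S+g^+)/n_C$, which we call the loss. When $\Psi>0$, we have $g>-1$ and $u<(g+1)/2-d$, so
$$(S+g^+)w\le(1+g^+)e^{(1-g)/2}P/9\le eP/9<P/3.$$
The conditional mean loss is therefore eventually at most $P/3$ times the conditional mean increment of $B[\Psi>0]$. The losses tend to zero, so (BC) applies after truncating them at 1. Their total is at most $(P/2)B[\Psi>0]+O(1)$.

Since $\Psi=O(1)$ at good times, we obtain
$$(P/2)\,B[\Psi>0]\le2B[u>-d-1]+O(1).$$
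If $g>-1$, then either $\Psi>0$ or $u>-d$. Combining this with (11) gives
$$B[u>-d-1]\ge\frac{P-S}{P+4}\ln t-O(1)\ge\frac{P-S}5\ln t-O(1).$$
In a late round $s$ with $u>-d-1$ we have $n_D/s\ge P/26$, because $P+9e<26$. The sum of $1/s$ over the defections up to a good time is thus at least $P(P-S)(\ln t)/130-O(1)$. Subtracting from $H(t)$ gives $F(t)\le\bar\sigma\ln t+O(1)$. $\square$

## B Proof Of Lemma 4.6

The Q-state never changes, and the rewards are $S$ and $P$. For $\delta$ close to 1 the initial Q values are at most $P/\varepsilon$, and (1) preserves this bound. Hence $\tilde P=P-\varepsilon M$ always lies in $[0,1]$.

Define $u$ as in Appendix A.2, put $\Delta=P-S>0$, and let $v=(v_1,v_2)=(u-\Delta,\,g-\Delta)$. Take a small $\eta\in(0,\Delta)$. While $|v|\le\eta$, (2) shows that a defection adds $\tilde P/n_D$ to $g$ and a cooperation subtracts $(\tilde P+v_2)/n_C$. Uniformly in $\delta$, the increment of $v$ is $O(1/t)$ and has conditional mean
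$$\frac1t\Big(Jv+O(|v|^2+1/t)\Big),\qquad J=\begin{pmatrix}-1&1\\-\tilde P&\tilde P-1\end{pmatrix}.$$

Let $W=2v_1^2-2v_1v_2+3v_2^2\ge|v|^2$. The form $\nabla W\cdot Jv$ is affine in $\tilde P$. It equals $-2|v|^2$ at $\tilde P=1$ and $-4(v_1-v_2)^2-4v_2^2$ at $\tilde P=0$, so it is always at most $-|v|^2$. For small $\eta$, the conditional mean increment of $W$ is therefore at most $c'/t^2$ while $|v|\le\eta$.

Thus $W+c'/(t-1)$, stopped on leaving this ball, is a non-negative supermartingale. Starting inside the ball at time $t_0$, the probability of ever leaving is at most
$$\eta^{-2}\big(W(t_0)+c'/(t_0-1)\big). \tag{12}$$

It remains to reach a point at which (12) is small. Set $\delta=1$ and follow the deterministic action sequence with $n_C=\lfloor\sigma t\rfloor$, along which $v_1\to0$. Put $z=v_2-Pv_1$, which differs from $Y$ by a constant. By (10), each increment of $z$ has the form $-\kappa v_2$ with $\kappa\in[0,1]$, so
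$$z\leftarrow(1-\kappa)z-\kappa Pv_1.$$
This is a convex combination of $z$ and a sequence tending to zero. Hence $z$ and $g$ are bounded. At each cooperation $\kappa=\Delta/((\Delta+g^-)n_C)$, so $\sum\kappa=\infty$. It follows that $z\to0$ and $v\to0$.

Choose $t_0$ so that (12) is below $1/4$ along this sequence. By continuity, for $\delta$ close to 1 the same first $t_0$ actions have probability bounded below and make (12) less than $1/2$. With probability bounded below, therefore, $|u-\Delta|\le\eta$ for all $t\ge t_0$. Since $n_C/t=1/(1+e^u)+O(1/t)$ and $\sigma=1/(1+e^\Delta)$, a sufficiently small $\eta$ gives the lemma. $\square$

## References

[1] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, pages 1–68. Springer, 1999.

[2] N. Cesa-Bianchi, C. Gentile, G. Lugosi, and G. Neu. Boltzmann exploration done right. In *Advances in Neural Information Processing Systems*, 2017.

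[3] D. Cittern and A. Edalat. Reinforcement learning for Nash equilibrium generation. Imperial College London. Short version in *Proceedings of AAMAS*, 2015.

[4] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

[5] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

[6] D. Goll, J. Heitzig, and W. Barfuss. Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations. arXiv:2501.00160.

[7] D. Lamberton, G. Pagès, and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14(3):1424–1454, 2004.

[8] D. Leslie and E. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 44(2):495–514, 2005.

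[9] M. Mitzenmacher, R. Oliveira, and J. Spencer. A scaling result for explosive processes. *Electronic Journal of Combinatorics*, 11, 2004.

[10] K. Moriyama et al. Cooperation-eliciting prisoner's dilemma payoffs for reinforcement learning agents. In *Proceedings of AAMAS*, 2014.

[11] P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.

[12] R. Singh, S. Chandak, E. Moulines, V. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.

[13] S. Singh, T. Jaakkola, M. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, pages 287–308, 2000.

[14] C. Szepesvári. The asymptotic convergence-rate of Q-learning. In *Advances in Neural Information Processing Systems*, pages 1064–1070, 1997.
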